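# Bayesian Shrinkage for High Dimensional Regression with Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Liang proved that a broad class of shrinkage priors gives posterior contraction at the rate $\sqrt{s\log p/n}$ in sparse linear regression with normal errors. We extend their theorem to errors with only two moments, keeping the normal likelihood and their conditions on the design and the prior. The rate holds for every finite-variance error distribution once the posterior is conditioned on a bound for the model size. It holds without conditioning under an entropy condition that is void for normal errors, and an example shows that some such provision is necessary. For heteroscedastic errors, and for symmetric errors with no moments, we find the sharp threshold for the prior mass allowed outside the spike. A two-component prior attains the minimax rate $\sqrt{s\log(ep/s)/n}$ adaptively under finite variance, with no bound on the coefficients. The main tool shows that, to first order, sparse combinations of bounded covariates fit finite-variance noise no better than the bound for normal noise allows.

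**Keywords:** shrinkage prior, posterior contraction, heavy-tailed errors, misspecification, spurious correlation

## 1 Introduction

Regression problems with many more covariates than observations are routine in genomics, imaging and finance, and their responses are often skewed or heavy-tailed. We study the linear model
$$y=X\beta+\sigma\varepsilon, \tag{1.1}$$
where $X$ is a fixed $n\times p$ matrix, $\beta$ has $s$ nonzero entries, and the entries of $\varepsilon$ are independent but need not be normal.

For regularization methods, normality matters little. The usual analysis of the Lasso involves the errors only through $\|X^T\varepsilon\|_\infty$. For bounded covariates this quantity can be controlled under weak moment conditions [3, 5].

Bayesian theory leans more heavily on the likelihood. The results for spike-and-slab priors in [7, 13, 15, 21] assume normal errors. Gao, van der Vaart and Zhou [10] reached the minimax rate for sub-Gaussian errors, with a prior penalty that is large relative to the sub-Gaussian constant. Belitser and Ghosal [1] obtained oracle rates under an exponential moment condition. Chae, Lin and Dunson [8] placed a prior on a symmetric, light-tailed error density. General results on misspecification are in [14], and Grünwald and van Ommen [11] showed that heteroscedasticity can ruin Bayesian linear regression.

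Continuous shrinkage priors such as the horseshoe [6] are a convenient alternative to spike-and-slab priors. The work closest to ours is Song and Liang [19, Theorem 2.1]. They consider any product prior that puts mass at most $p^{-1-u}$, $u>0$, outside a narrow spike and whose density is not too small elsewhere. They prove contraction at the rate $\sqrt{s\log p/n}$ for normal errors. Sharp constants [18] and oracle risk [20] have since been obtained for orthogonal designs, again with normal errors. To our knowledge, no available result gives this rate for a normal-likelihood posterior when the errors have only finitely many moments.

This paper proves the following.

1. For i.i.d. errors with finite variance, the rates of [19] hold for every $u>0$ throughout the range $s\log p=o(n)$, for the posterior conditioned on a bound for the model size. An entropy condition removes the conditioning. Without either provision the posterior can diverge under $t_3$ errors.
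2. For heteroscedastic errors, $u>0$ becomes $1+u>\nu$, where $\nu$ measures variance inflation. For symmetric errors with no moments it becomes $1+u>1/\lambda_0$, where $\lambda_0$ is the minimal sparse eigenvalue. Neither threshold can be lowered.
3. A two-component prior attains the minimax rate under finite variance, adaptively in $s$ and $\sigma$, and uniformly over all $s$-sparse vectors.

The proof in [19] uses chi-square tests and the fact that a likelihood ratio has mean one. Neither is available here. We replace them by a bound on how well sparse models fit pure noise (Theorem 2.4). Its proof uses Maurey's empirical method [16] with a set of exceptional coordinates, a device familiar from work on restricted isometries [12, 17].

Section 2 states the main results and Section 3 applies them to specific priors. Section 4 gives two examples on sharpness, and Section 5 concludes. All proofs are in the Appendix.

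## 2 Main Theoretical Results

*Notation.* A star marks true values, and $\sigma^*$ is fixed. The support of $\beta^*$ is $S$, and $s=|S|\ge1$. The data are $D_n=(X,y)$, with law $P^*$. We write $P_T$ for the projection onto the span of the columns $X_T$, and
$$\ell(k)=k\log(ep/k),\qquad \ell(0)=0,\qquad \hat\sigma=\|y-X\beta^*\|/\sqrt n .$$
For positive sequences, $a\prec b$ means $a/b\to0$ and $a\preccurlyeq b$ means $a=O(b)$. The constant $C$ does not depend on $n$ and may change from line to line.

### 2.1 Posterior Consistency

The posterior is always computed from the normal likelihood $\sigma^{-n}\exp(-\|y-X\beta\|^2/2\sigma^2)$. The prior is that of [19]:
$$\sigma^2\sim\mathrm{IG}(a_0,b_0),\qquad \pi(\beta\mid\sigma^2)=\prod_j g_\lambda(\beta_j/\sigma)/\sigma . \tag{2.1}$$
Let $\epsilon_n=\sqrt{s\log p/n}$. For a constant $u>0$ and some $a_n\preccurlyeq\epsilon_n/p$, we require
$$\int_{|x|>a_n}g_\lambda(x)\,dx\le p^{-1-u},\qquad \inf_{|x|\le E_n}g_\lambda(x)\ge p^{-C}. \tag{2.2}$$
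The model attached to $(\beta,\sigma)$ is $\xi=\{j:|\beta_j/\sigma|>a_n\}$.

The conditions on the design and the coefficients are also those of [19].

- $A_1(1)$ All entries of $X$ lie in $[-1,1]$.
- $A_1(2)$ $n\preccurlyeq p$.
- $A_1(3)$ For a constant $\lambda_0>0$, $\lambda_{\min}(X_T^TX_T)\ge n\lambda_0$ whenever $|T|\le\bar p$.
- $A_2(1)$ $s\log p\prec n$.
- $A_2(2)$ $\max_j|\beta_j^*|/\sigma^*\le\omega E_n$, where $\omega<1$ is fixed and $E_n>0$ is nondecreasing.

Normality is replaced by the following.

- $A_3(1)$ The $\varepsilon_i$ are independent and centered, with variances $\upsilon_i$ that average to one.
- $A_3(2)$ $\lim_{M\to\infty}\limsup_n n^{-1}\sum_iE[\varepsilon_i^21(|\varepsilon_i|>M)]=0$.
- $A_3(3)$ For a constant $\nu\ge1$, $\sum_i\upsilon_i(Xb)_i^2\le\nu\|Xb\|^2$ whenever $\|b\|_0\le\bar p$.

**Remark.** I.i.d. errors from any fixed distribution with mean zero and variance one satisfy $A_3$ with $\nu=1$. No symmetry, density or higher moment is needed. Under $A_3$, $\hat\sigma\to\sigma^*$ in probability.

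Call a sequence of integers $m=m_n$ *$c$-admissible* if
$$s\le m\le\bar p/2,\qquad m\prec p,\qquad \ell(2m)\le cn .$$
Let $\mathcal B(C,\epsilon)$ be the set on which $|\xi|\le Cs$, $|\sigma/\hat\sigma-1|\le C\epsilon$, and
$$\|\beta-\beta^*\|\le C\hat\sigma\epsilon,\qquad \|\beta-\beta^*\|_1\le C\hat\sigma\sqrt s\,\epsilon,\qquad \|X(\beta-\beta^*)\|\le C\hat\sigma\sqrt n\,\epsilon .$$

**Theorem 2.1 (Posterior consistency).** *Assume $A_1$–$A_3$, and let the prior satisfy (2.1) and (2.2) with $1+u>\nu$. There are constants $c,C>0$, with $c$ depending only on $u$, $\nu$, $\lambda_0$ and the error distributions, such that the following hold for every $c$-admissible $m$.*

*(a) With $P^*$-probability tending to one,*
$$\pi\big(\mathcal B(C,\epsilon_n)^c\mid D_n,\ |\xi|\le m\big)\le e^{-n\epsilon_n^2}. \tag{2.3}$$

*(b) Suppose also that the errors are i.i.d. from a fixed law with Kullback–Leibler divergence $\mathcal K<\infty$ from $N(0,1)$. If $s\prec m$ and*
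$$u\,m\log p\ge3n\mathcal K, \tag{2.4}$$
*then with $P^*$-probability tending to one,*
$$\pi\big(\mathcal B(C,\epsilon_n)^c\mid D_n\big)\le2e^{-n\epsilon_n^2}. \tag{2.5}$$

The distribution in (2.3) is the ordinary posterior for the prior restricted to $|\xi|\le m$. Size restrictions of this kind are used in [15, 21] even for normal errors.

For normal errors $\mathcal K=0$, so (2.4) is void. A suitable $m$ exists whenever $s\prec\bar p$, as assumed in [19]. Part (b) thus contains the contraction rates of [19, Theorem 2.1]. Our exceptional probability is $o(1)$, whereas theirs is exponentially small.

**Corollary 2.2.** *Assume $A_1$, $A_2$, (2.1) and (2.2). Let the errors be i.i.d. with mean zero, variance one and a fixed bounded density. Then (2.5) holds with probability tending to one in each of these cases:*

*(i) $n/\log p\preccurlyeq\bar p$, and $u$ exceeds a constant determined by $\lambda_0$, $\liminf\bar p\log p/n$ and the error density;*

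*(ii) $n/\log p\prec\bar p$, $\log p/\log n\to1$, and $u>0$ is arbitrary.*

Designs with i.i.d. bounded, centered entries typically allow $\bar p$ of order $n/\log(2+p/n)$, which meets both requirements on $\bar p$.

### 2.2 Errors without Moments

The posterior learns the realized noise level $\hat\sigma$. For symmetric errors this makes moment conditions unnecessary.

**Theorem 2.3.** *Assume $A_1$, $A_2$, (2.1) and (2.2), with $1+u>1/\lambda_0$. Let the errors be independent and symmetric, with $\hat\sigma\ge(1-o_P(1))\sigma^*$. Then conclusion (a) of Theorem 2.1 holds, with $c$ depending only on $u$ and $\lambda_0$.*

For example, symmetric $\alpha$-stable errors with $1<\alpha<2$ give the $L_2$ rate $n^{1/\alpha-1}\sqrt{s\log p}$.

### 2.3 Spurious Fit of Sparse Models

The log-likelihood gain of a false model $T$ is about $\|P_T\varepsilon\|^2/2$. To allow every $u>0$, we must bound the sum of the exponentiated gains with the same leading constant as for normal errors.

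**Theorem 2.4.** *Assume $A_1$ and $A_3$. For every $\tau>0$ there is $c>0$ with the following property. If $m\le\bar p$, $m\prec p$ and $\ell(m)\le cn$, then with probability tending to one,*
$$\sum_{|T|=k}\exp\Big\{\frac{\|P_T\varepsilon\|^2}{2\nu}\Big\}\le e^{(1+\tau)\ell(k)}\qquad\text{for all }1\le k\le m. \tag{2.6}$$

For i.i.d. errors it follows that $\max_{|T|=k}\|P_T\varepsilon\|^2\le2(1+\tau)k\log(ep/k)$. Fan, Shao and Zhou [9] approximate the distribution of this maximum spurious fit, under sub-Gaussian assumptions and for $k$ at most a small power of $n$.

**Remark.** The bound through $\|X^T\varepsilon\|_\infty$ loses a factor $1/\lambda_0$. A direct moderate deviation argument needs $k^2\log p\prec n$, because a unit vector spanned by $k$ columns can have entries of order $\sqrt{k/n}$. Our proof shows that the large entries of all such vectors are nearly determined by a set of small entropy. Condition $A_1(1)$ is essential: for $X=\sqrt nI$ and $t_3$ errors, (2.6) already fails at $k=1$.

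## 3 Consistent Shrinkage Priors

### 3.1 Polynomial-tailed Distributions

Let $g$ be bounded away from zero on compact sets, with $g(x)\asymp|x|^{-r}$ at infinity for some $r>1$. The Student, horseshoe and generalized double Pareto densities are examples. Take $g_\lambda(x)=g(x/\lambda_n)/\lambda_n$ with $\lambda_n=p^{-t}$, and suppose $E_n\le p^C$.

With $a_n=\epsilon_n/p$ we have $p^{-3/2}\preccurlyeq a_n$. The mass outside $[-a_n,a_n]$ is at most $C(\lambda_n/a_n)^{r-1}$, and $g_\lambda\ge C^{-1}\lambda_n^{r-1}(1+E_n)^{-r}$ on $[-E_n,E_n]$. So (2.2) holds for every positive $u<(r-1)(t-3/2)-1$, which gives the next result.

**Corollary 3.1.** *Assume $A_1$ and $A_2$, and let the errors be i.i.d. with mean zero and variance one. If $t>3/2+1/(r-1)$, conclusion (a) of Theorem 2.1 holds. If the errors also have a bounded density and $n/\log p\preccurlyeq\bar p$, the unrestricted posterior satisfies (2.5), with probability tending to one, for every sufficiently large $t$.*

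### 3.2 Two-Component Mixture Distributions

The two-Gaussian mixture satisfies (2.2) under the conditions of [19, Theorem 3.2], so Section 2 applies to it. A heavy-tailed slab and a complexity prior of the type used in [7, 10] give more.

Let $\sigma^2\sim\mathrm{IG}(a_0,b_0)$. Independently, draw a set $\xi$ with
$$\pi(\xi=T)\propto e^{-(1+u)\ell(|T|)}\,1(|T|\le m). \tag{3.1}$$
Given $\xi$ and $\sigma$, let the variables $\sqrt n\beta_j/\sigma$ be independent. For $j\in\xi$ they have a fixed density $h(x)\asymp(1+|x|)^{-r}$, $r>1$. For $j\notin\xi$ they have any law on $[-1/p,1/p]$. A uniform spike gives a continuous prior, and a point mass gives a spike-and-slab prior.

**Theorem 3.2.** *Assume $A_1$ and $\ell(s)\prec n$. Assume either $A_3$ with $1+u>\nu$, or the error conditions of Theorem 2.3 with $1+u>1/\lambda_0$. There are $c,C>0$ such that, if $m$ is $c$-admissible, then with probability tending to one,*
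$$\pi\big(\mathcal B(C,\sqrt{\ell(s)/n})^c\mid D_n\big)\le e^{-\ell(s)} .$$
*This holds uniformly over all $\beta^*$ with $s$ nonzero entries.*

The prior uses neither $s$ nor $\sigma^*$, and $A_2(2)$ is not assumed. The $L_2$ and $L_1$ rates are minimax already for normal errors [2, Section 7]. They match the rates known for sub-Gaussian errors [10], and here two moments suffice.

## 4 Bayesian Computation and Two Illustrative Examples

A Gibbs or Metropolis–Hastings sampler can enforce $|\xi|\le m$ by rejecting updates that violate it. The first example shows that the thresholds for $u$ are sharp.

**Theorem 4.1.** *Let $0<u<\nu-1$. Along a sequence of sample sizes, there is a problem with $s=1$ and symmetric errors that satisfies $A_1$–$A_3$ with $\lambda_0=1/\nu$, together with a prior satisfying (2.1) and (2.2), such that for $m=\lfloor\log p\rfloor$ and some $c_1>0$,*
$$\pi\big(\|\beta-\beta^*\|_1\le c_1m\epsilon_n\mid D_n,\ |\xi|\le m\big)\to0\quad\text{in probability}.$$
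*The same is true without the conditioning.*

The second example shows that the theorem of [19] becomes false if normality is simply dropped. Condition $A_1(3)$ says nothing about large models, and such a model may fit a single outlier.

**Theorem 4.2.** *Let the errors be i.i.d. standardized $t_3$. Along a sequence of sample sizes, there is a problem with $s=1$, $p=2n$ and $E_n=n$ that satisfies $A_1$ and $A_2$ with $\bar p=n^{1/4}/2$, and has the following property. For every $u>0$ and every prior satisfying (2.1) and (2.2),*
$$\pi\big(\|\beta-\beta^*\|_1\le n^{1/7}\mid D_n\big)\to0\quad\text{in probability}.$$

Here $\mathcal K<\infty$, so (2.4) cannot be deleted from Theorem 2.1(b). Part (a) still applies to this problem.

## 5 Conclusion

With bounded covariates, two moments are enough for shrinkage posteriors to contract at the rates known for normal errors, provided large models are excluded or sufficiently penalized. Unequal variances raise the required prior concentration by a sharp factor.

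We have not settled the boundary case $1+u=\nu$. Nor do we know whether case (i) of Corollary 2.2 extends to every $u>0$. Variable selection and the shape of the posterior under two moments also remain to be studied.

## Appendix A Proofs of the Main Theorems

Put $Z=X/\sqrt n$, with columns $z_j$. Then $|z_{ij}|\le n^{-1/2}$, $\|z_j\|\le1$ and $\lambda_0\le1$. The function $\ell$ is increasing and subadditive on $[0,p]$, and $\binom pk\le e^{\ell(k)}$. If $m\prec p$, then $\ell(k)/k\to\infty$ uniformly in $1\le k\le m$, so
$$\sum_{k=1}^me^{-t\ell(k)}\to0\qquad\text{for every }t>0. \tag{A.1}$$
By $A_1(3)$,
$$\|P_Tw\|^2\le\lambda_0^{-1}\sum_{j\in T}(z_j^Tw)^2\qquad(|T|\le\bar p). \tag{A.2}$$

The first lemma is standard; part (i) is due to Bercu and Touati [4].

**Lemma A.1.** *(i) If the $Y_i$ are independent and centered with finite variances, then for every real $t$,*
$$E\exp\Big\{t\sum_iY_i-\frac{t^2}2\sum_i(Y_i^2+EY_i^2)\Big\}\le1 .$$
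*(ii) If $E[e^{t\zeta}1_{\math€}]\le e^{t^2b^2/2}$ for all real $t$ and an event $\mathcal E$, then $E[e^{\alpha\zeta^2/2b^2}1_{\mathcal E}]\le(1-\alpha)^{-1/2}$ for $0<\alpha<1$.*

*Proof.* Part (i) follows from $e^{x-x^2/2}\le1+x+x^2/2$. For (ii), put $t=\sqrt\alpha\,G/b$ and integrate over a standard normal $G$. ∎

The next lemma splits every sparse fitted vector into a part from a small set, a flat part and a small remainder.

**Lemma A.2.** *Assume $A_1$ and let $0<\eta\le1$. There is $c=c(\eta,\lambda_0)>0$ with the following property. Let $1\le k\le\bar p$ and $x=\ell(k)\le cn$. Then there is a set $\mathcal N_k$ of at most $e^{\eta^2x}$ vectors of norm at most $2$ such that every unit vector $v=Zb$ with $\|b\|_0\le k$ can be written as $v=w+f+r$, where*
$$w\in\mathcal N_k,\qquad |f_i|\le\min\{|v_i|,\,2\eta/\sqrt x\}\ \text{ for all }i,\qquad \|r\|_1\le\eta\sqrt x .$$

*Proof.* Choose $\kappa\in(0,1/3]$ with $3\kappa\log(e/\kappa)\le\eta^2$, and put
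$$c=\eta^4\kappa^4\lambda_0^2/9,\qquad \Delta=1/(\kappa\sqrt{k\lambda_0}),\qquad h=\eta/\sqrt x .$$
Let $\psi(t)=\mathrm{sign}(t)(|t|-h)_+$, applied to vectors entrywise. Define $\mathcal N_k$ as the set of vectors $\psi(\Delta ZN)$ that have norm at most $2$, where $N\in\mathbb Z^p$ and $\|N\|_1\le3\kappa k$. With $K=\lfloor3\kappa k\rfloor$,
$$\log|\mathcal N_k|\le\log\binom{2p+K}{K}\le3\kappa k\log\frac{ep}{\kappa k}\le\eta^2x .$$

By $A_1(3)$, $\|b\|_1\le\sqrt{k/\lambda_0}$. Round each nonzero $b_j$ independently to one of the two adjacent points of $\Delta\mathbb Z$, preserving its mean. Call the result $\tilde b$, and let $d=v-Z\tilde b$. Rounding never reverses a sign, so $E\|\tilde b\|_1/\Delta=\|b\|_1/\Delta\le\kappa k$.

Each $d_i$ is a sum of at most $k$ independent centered terms bounded by $\Delta/\sqrt n$. Hence $Ed_i^4\le3k^2\Delta^4/n^2$. By Markov's inequality, some realization satisfies both
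$$\|\tilde b\|_1/\Delta\le3\kappa k\qquad\text{and}\qquad \sum_id_i^4\le\frac9{\kappa^4\lambda_0^2n}\le\frac{\eta^4}x .$$
For this realization,
$$\|\psi(d)\|_1\le h^{-3}\sum_id_i^4\le\eta\sqrt x,\qquad \|\psi(d)\|^2\le h^{-2}\sum_id_i^4\le1 .$$

Put $v'=Z\tilde b+\psi(d)$, so that $\|v'-v\|_\infty\le h$. Then $\psi(v_i')$ lies between $0$ and $v_i$, and is within $2h$ of $v_i$. Set
$$w=\psi(Z\tilde b),\qquad f=v-\psi(v'),\qquad r=\psi(v')-w .$$
The bound on $f$ follows. Since $\psi$ is 1-Lipschitz, $|r_i|\le|\psi(d_i)|$, which gives the bound on $r$. Finally $\|w\|\le\|\psi(v')\|+\|r\|\le2$, so $w\in\mathcal N_k$. ∎

**Proof of Theorem 2.4.** Let $\tau\le1/2$. It suffices to prove (2.6) with $1+C\tau$ in place of $1+\tau$, for an absolute constant $C$. Choose $M\ge1$ with
$$\limsup_n n^{-1}\sum_iE[\varepsilon_i^21(|\varepsilon_i|>M)]\le\lambda_0\tau^2/50 .$$
Let $\varepsilon_i'$ be the centered version of $\varepsilon_i1(|\varepsilon_i|\le M)$, and let $\varepsilon''=\varepsilon-\varepsilon'$. Take $c$ from Lemma A.2 with $\eta=\tau/(4M)$, and write $x=\ell(k)$.

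*Part I: the large errors.* By truncation and Chebyshev's inequality, $A_3(2)$ gives the weak law of large numbers for $\varepsilon_i^2$ and for $\varepsilon_i^21(|\varepsilon_i|>M)$. Also
$$\varepsilon_i''^2+E\varepsilon_i''^2\le2\varepsilon_i^21(|\varepsilon_i|>M)+3E[\varepsilon_i^21(|\varepsilon_i|>M)] .$$
So, with $b^2=\lambda_0\tau^2/8$, the event $\mathcal E=\{n^{-1}\sum_i(\varepsilon_i''^2+E\varepsilon_i''^2)\le b^2\}$ has probability tending to one.

Let $\zeta_j=z_j^T\varepsilon''$. Since $z_{ij}^2\le1/n$, Lemma A.1 gives $E[e^{\zeta_j^2/4b^2}1_{\mathcal E}]\le\sqrt2$. As $m\prec p$, we have $\sum_je^{\zeta_j^2/4b^2}\le p^2/m$ with probability tending to one. For $|T|=k\le m$, Jensen's inequality then gives
$$\sum_{j\in T}\zeta_j^2\le4b^2k\log\frac{p^2}{mk}\le8b^2x .$$
By (A.2), simultaneously for all these $T$,
$$\|P_T\varepsilon''\|\le\tau\sqrt x. \tag{A.3}$$

*Part II: the large entries of the fitted vectors.* Each $\varepsilon_i'$ ranges over an interval of length $2M$. By Hoeffding's inequality,
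$$P\Big(\max_{w\in\mathcal N_k}w^T\varepsilon'>4M\eta\sqrt x\Big)\le e^{\eta^2x}e^{-2\eta^2x}.$$
Moreover $|r^T\varepsilon'|\le2M\eta\sqrt x$. By (A.1), with probability tending to one, every decomposition from Lemma A.2 with $k\le m$ satisfies
$$v^T\varepsilon'\le f^T\varepsilon'+2\tau\sqrt x. \tag{A.4}$$

*Part III: the flat parts.* For $|T|=k$, take a $\tau$-net of the unit sphere in the span of $Z_T$, with at most $(3/\tau)^k$ points. Fix a decomposition of each point. Let $W_T$ be the maximum of $0$ and the corresponding values $f^T\varepsilon'$. By (A.3) and (A.4),
$$\|P_T\varepsilon\|\le\frac{W_T+2\tau\sqrt x}{1-\tau}+\tau\sqrt x. \tag{A.5}$$

Since $|f_i|\le|v_i|$, condition $A_3(3)$ gives $\mathrm{Var}(f^T\varepsilon')\le\nu$. Each summand of $f^T\varepsilon'$ is bounded by $\tau/\sqrt x$. Put $\nu'=(1+\tau)\nu$ and $t_0=2\sqrt{\nu'x}$. Then $\tau t_0/(3\sqrt x)\le\tau\nu$, and Bernstein's inequality yields
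$$P(W_T>t)\le(3/\tau)^ke^{-t^2/2\nu'}\qquad(0<t\le t_0).$$

This has two consequences. First, $P(\max_{|T|=k}W_T>t_0)\le(3/\tau)^ke^{-x}$. Second, integrating the tail bound,
$$E\big[e^{W_T^2/2\nu'}1(W_T\le t_0)\big]\le1+2x(3/\tau)^k\le e^{\tau x}$$
for large $n$, uniformly in $k\le m$. By Markov's inequality and (A.1), with probability tending to one we have, for all $k\le m$,
$$\max_{|T|=k}W_T\le t_0,\qquad \sum_{|T|=k}e^{W_T^2/2\nu'}\le e^{(1+2\tau)x}.$$
When $W_T\le t_0$, (A.5) gives $\|P_T\varepsilon\|^2/2\nu\le W_T^2/2\nu'+C\tau x$. This proves the theorem. ∎

The rest of the analysis is deterministic. Fix the data and define
$$\bar\varepsilon=\frac{y-X\beta^*}{\hat\sigma},\quad \theta=\frac{\sqrt n\beta^*}{\hat\sigma},\quad \gamma=\frac{\sqrt n\beta}{\sigma},\quad \rho=\frac{\hat\sigma}{\sigma},\quad \delta=\gamma-\rho\theta=\frac{\sqrt n(\beta-\beta^*)}\sigma .$$
Then $\|\bar\varepsilon\|^2=n$. The ratio $\Lambda$ of the normal likelihoods at $(\beta,\sigma)$ and $(\beta^*,\hat\sigma)$ satisfies
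$$\log\Lambda=n(\log\rho-\rho+1)-\frac n2(\rho-1)^2+\rho\,\bar\varepsilon^TZ\delta-\frac12\|Z\delta\|^2. \tag{A.6}$$
The prior density of $\rho$ is $N_0\,\rho^{2a_0-1}e^{-b_0\rho^2/\hat\sigma^2}$, where $N_0=2(b_0/\hat\sigma^2)^{a_0}/\Gamma(a_0)$.

**Theorem A.3.** *Assume $A_1$, and let $\hat\sigma$ be bounded away from zero. Let $\varpi(k)$ be either $\ell(k)$ or $k\log(ep)$, and suppose $R=\varpi(s)\prec n$. Under the prior, let $\sigma^2\sim\mathrm{IG}(a_0,b_0)$ be independent of $(\xi,\gamma)$, where $\xi$ is a set with $\sum_{j\notin\xi}|\gamma_j|\le C\sqrt R$. Suppose that the following hold for a constant $\tau\in(0,1)$ and some $\Phi=\Phi_n>0$.*

*(P1) For each $\eta>0$ there is $C$ such that, for all $\rho>0$ and $|T|\le m$,*
$$E_\pi\big[e^{-\eta\|\delta_S\|^2}1(\xi=T)\mid\rho\big]\le\Phi\max(1,\rho^{-Cs})\,e^{C(R+|T|)-(1+u)\varpi(|T|)} .$$

*(P2) For $1/2\le\rho\le1$ and Borel sets $B\subset[-1,1]^S$,*
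$$\pi(\delta_S\in B,\ \xi\subset S\mid\rho)\ge\Phi e^{-CR}\,\mathrm{vol}(B).$$

*(N) For $1\le k\le2m$,*
$$\sum_{|T|=k}e^{(1+\tau)\|P_T\bar\varepsilon\|^2/2}\le e^{(1+u-\tau)\ell(k)} .$$

*There is $c=c(u,\tau)>0$ such that, if $m$ is $c$-admissible and $n$ is large, then*
$$\int_{|\xi|\le m}\Lambda\,d\pi\ge N_0\Phi e^{-CR} \tag{A.7}$$
*and $\pi\big(\mathcal B(C,\sqrt{R/n})^c\mid D_n,\ |\xi|\le m\big)\le e^{-R}$.*

*Proof.* Condition (N) gives $\|P_T\bar\varepsilon\|^2\le2(1+u)\ell(|T|)$ for $|T|\le2m$. In particular, $\|P_S\bar\varepsilon\|$ and $\|Z^T\bar\varepsilon\|_\infty$ are at most $C\sqrt R$. For $|\xi|\le m$, put $A=S\cup\xi$, $v=Z_A\delta_A$ and $r=Z\delta-v$. Then
$$\|r\|\le\|\delta_{A^c}\|_1\le C\sqrt R,\qquad |\bar\varepsilon^Tr|\le CR. \tag{A.8}$$

*Part I: the denominator.* Let $B=\{b\in[-1,1]^S:\|Z_Sb\|^2\le s\}$. The mean of $\|Z_Sb\|^2$ over the cube is at most $s/3$, so $\mathrm{vol}(B)\ge1$. If $\delta_S\in B$, $\xi\subset S$ and $1-n^{-1/2}\le\rho\le1$, then (A.6) and (A.8) give $\log\Lambda\ge-CR$. By (P2), this region has prior mass at least $N_0n^{-1/2}\Phi e^{-CR}$. Since $\log n\le C\log(ep)\le CR$, (A.7) follows.

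*Part II: a pointwise bound.* Choose $t\in(0,1/4)$ with $(1+t)/(1-2t)\le1+\tau$. We have $\|v+r\|^2\ge(1-t)\|v\|^2-\|r\|^2/t$ and $\bar\varepsilon^Tv\le\|P_A\bar\varepsilon\|\|v\|$. Hence, by (A.8),
$$\rho\,\bar\varepsilon^TZ\delta-\frac12\|Z\delta\|^2\le\frac{\rho^2\|P_A\bar\varepsilon\|^2}{2(1-2t)}-\frac t2\|v\|^2+C(1+\rho)R .$$
Now use $\rho^2\le1+t+(1+1/t)(\rho-1)^2$ and $\rho\le2+(\rho-1)^2$. We have $\|P_A\bar\varepsilon\|^2\le2(1+u)cn$ and $R\prec n$. So for small $c$ and large $n$, the resulting multiples of $(\rho-1)^2$ total at most $n(\rho-1)^2/4$.

Let $\mathcal D=\|\delta\|^2+\|Z\delta\|^2+n(\rho-1)^2$. By $A_1(3)$ and (A.8), $\|\delta\|^2+\|Z\delta\|^2\le(\lambda_0^{-1}+2)\|v\|^2+CR$. Therefore, for a constant $\eta>0$,
$$\log\Lambda\le n(\log\rho-\rho+1)+\frac{1+\tau}2\|P_A\bar\varepsilon\|^2-2\eta\mathcal D+CR. \tag{A.9}$$

*Part III: integration.* First,
$$\int_0^\infty e^{n(\log\rho-\rho+1)}\max(1,\rho^{-Cs})\,\rho^{2a_0-1}\,d\rho\le e^{C'R}.$$
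Indeed, on $(0,1]$ the integrand is at most $\rho^{n-b}e^{n-n\rho}\le e^b$, where $b=Cs+1<n$. On $[1,\infty)$ it is at most $\rho^{2a_0}e^{1-\rho}$.

Since $\mathcal D\ge\|\delta_S\|^2$, (A.9) and (P1) now give
$$\int_{|\xi|\le m}e^{\eta\mathcal D+\frac\tau2\varpi(|\xi|)}\Lambda\,d\pi\le N_0\Phi e^{CR}\sum_{|T|\le m}e^{\frac{1+\tau}2\|P_{S\cup T}\bar\varepsilon\|^2+C|T|-(1+u-\frac\tau2)\varpi(|T|)} .$$
Each set $A=S\cup T$ arises from at most $2^s$ sets $T$, and $\varpi(|T|)\ge\varpi(|A|)-R$. By (N), $\varpi\ge\ell$ and (A.1), the sum is at most
$$e^{CR}\sum_{k=1}^{2m}e^{Ck-\tau\ell(k)/2}\le e^{CR}.$$

Divide by (A.7) and apply Markov's inequality. With conditional posterior probability at least $1-e^{-R}$, we have $\mathcal D\le CR$ and $\varpi(|\xi|)\le CR$.

The second bound implies $|\xi|\le Cs$, because $\varpi(qs)\ge q\varpi(s)/(1+\log q)$ for $1\le q\le p/s$. Then $\|\delta\|_1\le\sqrt{|A|}\,\|\delta\|+C\sqrt R\le C\sqrt{sR}$. Finally, $|\rho-1|\le C\sqrt{R/n}\to0$ and $\beta-\beta^*=\hat\sigma\delta/(\rho\sqrt n)$. These facts give every bound in the definition of $\mathcal B$. ∎

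**Proof of Theorem 2.1.** (a) Apply Theorem A.3 with $\varpi(k)=k\log(ep)$ and $\Phi=1$. We have $\sum_{j\notin\xi}|\gamma_j|\le p\sqrt n\,a_n\le C\sqrt R$. Condition (P1) follows from $\pi(\xi=T)\le p^{-(1+u)|T|}$.

Since $\hat\sigma\ge(1-o_P(1))\sigma^*$, condition $A_2(2)$ gives $|\gamma_j|/\sqrt n\le E_n$ for all $j\in S$ throughout the region in (P2), with probability tending to one. There the density of $\gamma_j$ is at least $p^{-C}/\sqrt n$. The other coordinates all lie in the spike with probability at least $(1-p^{-1-u})^p\to1$. This proves (P2).

Choose $\tau$ with $(1+\tau)(1+2\tau)\nu\le1+u-\tau$. Since $\|\varepsilon\|^2/n\to1$ in probability, with probability tending to one we have, for all $T$,
$$\frac{1+\tau}2\|P_T\bar\varepsilon\|^2\le q\,\frac{\|P_T\varepsilon\|^2}{2\nu},\qquad q=(1+2\tau)\nu .$$
Apply Theorem 2.4 with $2m$ in place of $m$, and use $\sum a_T^q\le(\sum a_T)^q$ for $q\ge1$. This gives (N), and (2.3) follows.

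(b) Let $F$ be the error law, and let $\mathcal L$ be the event
$$\sum_i\log\frac{dF}{dN(0,1)}(\varepsilon_i)\le2n\mathcal K .$$
By the law of large numbers, $P^*(\mathcal L)\to1$; for $\mathcal K=0$ this is trivial.

Write $f_{\beta,\sigma}$ for the normal density of $y$. The value $\hat\sigma$ maximizes $f_{\beta^*,\sigma}(y)$, so $\Lambda\le f_{\beta,\sigma}/f_{\beta^*,\sigma^*}$. On $\mathcal L$, the true density of $y$ is at most $e^{2n\mathcal K}f_{\beta^*,\sigma^*}$. Also $\pi(|\xi|>m)\le\binom pmp^{-(1+u)m}\le p^{-um}$. By Fubini's theorem and (2.4),
$$E^*\Big[1_{\mathcal L}\int_{|\xi|>m}\Lambda\,d\pi\Big]\le e^{2n\mathcal K}p^{-um}\le p^{-um/3}.$$
The integral is therefore at most $p^{-um/6}$ with probability tending to one. In (A.7), $N_0$ converges in probability to a positive constant. Since $s\prec m$, we get $\pi(|\xi|>m\mid D_n)\le e^{-R}$. Together with (a), this proves (2.5). ∎

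**Proof of Corollary 2.2.** A bounded density with variance one has $\mathcal K<\infty$.

For (i), note that (2.2) for some $u\ge1$ implies (2.2) for $u=1$. So the constant $c$ for $u=1$ serves for all $u\ge1$. For small $c'>0$, the choice $m=\lfloor c'n/\log p\rfloor$ is $c$-admissible and satisfies $s\prec m$. Condition (2.4) then holds for $u\ge4\mathcal K/c'$.

For (ii), take $m=\lceil(3\mathcal K+1)n/(u\log p)\rceil$. Then $\log(p/m)\prec\log p$, so $\ell(2m)\prec n$. All conditions of Theorem 2.1(b) hold. ∎

**Proof of Theorem 2.3.** Conditions (P1) and (P2) hold as in the proof of Theorem 2.1, so only (N) needs checking. Choose $\alpha<1$ and $\tau>0$ such that $q=(1+\tau)/(\alpha\lambda_0)$ satisfies $(1+\tau)q\le1+u-\tau$.

Let $\zeta_j=z_j^T\bar\varepsilon$. Given the $|\varepsilon_i|$, the signs of the errors are independent and uniform, and $\sum_iz_{ij}^2\bar\varepsilon_i^2\le1$. Hence $Ee^{t\zeta_j}\le e^{t^2/2}$. By Lemma A.1(ii) and Markov's inequality, $\sum_je^{\alpha\zeta_j^2/2}\le p\log(ep/2m)$ with probability tending to one. By (A.2), for $k\le2m$ and large $n$,
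$$\sum_{|T|=k}e^{\alpha\lambda_0\|P_T\bar\varepsilon\|^2/2}\le\frac{\{p\log(ep/2m)\}^k}{k!}\le e^{(1+\tau)\ell(k)} .$$
Raising this to the power $q\ge1$ gives (N). ∎

**Proof of Theorem 3.2.** Condition (N) was verified above in both cases, on an event that does not depend on $\beta^*$. Take $\varpi=\ell$ and $\Phi=\prod_{j\in S}(1+|\theta_j|)^{-r}$. As in the shift argument of [7], the factor $\Phi$ cancels between numerator and denominator.

The normalizing constant in (3.1) lies between $1$ and $\sum_{k\ge0}e^{-uk}$. Hence $\pi(\xi=S)\ge e^{-CR}$. For $\rho\le1$ and $|t|\le1$ we have $h(\rho\theta_j+t)\ge C^{-1}(1+|\theta_j|)^{-r}$. This gives (P2).

For (P1), we claim that under either component,
$$Ee^{-\eta(\gamma_j-\rho\theta_j)^2}\le C(1+\rho|\theta_j|)^{-r}\le C\max(1,\rho^{-r})(1+|\theta_j|)^{-r}.$$
For the spike this holds because $|\gamma_j|\le1$. For the slab it follows by integrating the bound
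$$h(x)\le C(1+\rho|\theta_j|)^{-r}(1+|x-\rho\theta_j|)^r .$$
Multiplying over $j\in S$ and by $\pi(\xi=T)$ gives (P1). No constant depends on $\beta^*$, so Theorem A.3 completes the proof. ∎

In both examples below, $\sigma^*=1$, $\beta^*=(1/4,0,\dots,0)^T$, the errors are symmetric, and $\hat\sigma\to1$ in probability. Hoeffding's inequality gives $\|Z^T\bar\varepsilon\|_\infty\le2\sqrt{\log p}$ with probability tending to one. On this event, if $t\sqrt{n\log p}\prec n$, then (A.6) shows that on $\{\|\beta-\beta^*\|_1\le t\}$,
$$\log\Lambda\le-\frac n2(\rho-1)^2+C\rho^2t\sqrt{n\log p}\le C't\sqrt{n\log p}. \tag{A.10}$$
It remains in each example to show that the posterior normalizing constant is much larger.

**Proof of Theorem 4.1.** Let $p$ be a power of two and $n=\lfloor\nu p\rfloor$. Let the first $p$ rows of $X$ form a Hadamard matrix, and let the other rows be zero. Take $\varepsilon_i\sim N(0,n/p)$ for $i\le p$, and $\varepsilon_i=0$ otherwise. Then $A_1$–$A_3$ hold with $\bar p=p$, $\lambda_0=1/\nu$ and $E_n=1$.

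Let each $\gamma_j$ be standard Cauchy with probability $p^{-1-u}$, and uniform on $[-1/p,1/p]$ otherwise. This prior satisfies (2.2) with $a_n=\epsilon_n/p$.

The variables $\zeta_j=z_j^T\bar\varepsilon/\|z_j\|$ equal $\hat\sigma^{-1}\sqrt{n/p}$ times independent standard normal variables. Fix $\mu\in(1+u,\nu)$. With probability tending to one, $\max_j\zeta_j^2\le C\log p$, and some set $T\not\ni1$ of size $m-1$ has $\zeta_j^2\ge2\mu\log p$ for all $j\in T$.

Consider the region where

- $1-n^{-1/2}\le\rho\le1$ and $|\delta_1|\le1$;
- $\big|\|z_j\|\delta_j-\zeta_j\big|\le1$ for $j\in T$;
- $|\gamma_j|\le1/p$ for all other $j$.

On this region $|\xi|\le m$. By (A.6) and orthogonality, $\log\Lambda\ge(m-1)(\mu\log p-C)-C\log p$ there. Its prior mass is at least $p^{-C}\{p^{-1-u}/(C\log p)\}^{m-1}$. Since $\mu>1+u$,
$$\int_{|\xi|\le m}\Lambda\,d\pi\ge e^{c_2m\log p}$$
for some $c_2>0$. Compare this with (A.10) at $t=c_1m\epsilon_n$, for small $c_1$. Both assertions follow. ∎

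**Proof of Theorem 4.2.** Let $d=4^l$ and $n=d^2$. Let $H_4$ be the Sylvester–Hadamard matrix of order four, and $J_4$ the matrix of ones. Then $J_4-2I_4$ is a Hadamard matrix, and every entry of $H_4^T(J_4-2I_4)$ is $\pm2$. Put
$$F=H_4^{\otimes l},\qquad G=(J_4-2I_4)^{\otimes l},\qquad H=F\otimes F,\qquad H'=G\otimes F .$$
Both $H$ and $H'$ are Hadamard matrices of order $n$. Each column of $H'$ is a combination of $d$ columns of $H$ with coefficients $\pm d^{-1/2}$.

Take $X=[H,\ (H'+I_n)/2]$. By Gershgorin's theorem, any $\sqrt d/2$ columns of $[H,H']/\sqrt n$ have a Gram matrix with least eigenvalue at least $1/2$. So $\|Xb\|\ge(\sqrt{n/8}-1/2)\|b\|$ whenever $\|b\|_0\le\sqrt d/2$. Thus $A_1$ holds with $\lambda_0=1/16$ for large $n$.

The $i$th coordinate vector of $\mathbb R^n$ equals $Xb^{(i)}$, where $b^{(i)}$ has $d+1$ nonzero entries, each at most $2$ in absolute value. Let $i$ maximize $|\varepsilon_i|$. With probability tending to one, $n^{1/3}/\log n\le|\varepsilon_i|\le n^{1/3}\log n$. Put
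$$\theta^\dagger=\sqrt n\,(\beta^*+\varepsilon_ib^{(i)})/\hat\sigma,\qquad U=\{1\}\cup\mathrm{supp}(b^{(i)}).$$

Consider the region where $1-1/n\le\rho\le1$, $|\gamma_j-\rho\theta_j^\dagger|\le1/n$ for $j\in U$, and $\xi\subset U$. By (2.2), its prior mass is at least $e^{-C\sqrt n\log n}$. On this region,
$$\|\rho\bar\varepsilon-Z\delta\|\le(n-\bar\varepsilon_i^2)^{1/2}+C\sqrt{\log p},$$
and hence
$$\log\Lambda=n\log\rho+\tfrac12\big(n-\|\rho\bar\varepsilon-Z\delta\|^2\big)\ge\tfrac12\bar\varepsilon_i^2-C\sqrt{n\log p}.$$
It follows that $\log\int\Lambda\,d\pi\ge n^{2/3}/(3\log^2n)$ with probability tending to one. At $t=n^{1/7}$, the bound (A.10) is $Cn^{9/14}\sqrt{\log n}$, which is of smaller order. ∎
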